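# Testing instantaneous causality when the autoregressive coefficients may change at every date

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tests of instantaneous causality which allow for a time-varying variance need the autoregressive coefficients to be constant, or at least regular enough to be estimated. We ask whether any such condition is necessary. For stable Gaussian VAR models it is not: the coefficients may form an arbitrary deterministic sequence. We construct an exact moment condition for the innovation covariance which is free of all the coefficients. It yields a bootstrap test of asymptotically exact level which detects covariances of order $T^{-1/2}$ whenever the variance is piecewise Hölder, with any exponent. When the variance may also fluctuate arbitrarily, the minimax rate is determined for every amplitude of the fluctuations. With $d$ variables, $p$ lags and an unrestricted bounded variance, it is $T^{-1/2}(\log T)^{dp/4}$.

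*Keywords:* VAR model; Time-varying coefficients; Instantaneous causality; Incidental parameters; Minimax testing.

## 1 Introduction

There is instantaneous causality between two groups of variables, in the sense of Granger (1969), when their innovations are correlated. Gianetto and Raïssi (2015) showed that the usual Wald tests are unreliable if the innovation variance changes over time. They proposed a wild bootstrap test based on partial sums of products of residuals. Wu, Wu and Xiao (2025) gave a U-statistic test for the same problem. In this setting the variance moves and the autoregressive coefficients do not. However, the macroeconomic evidence points to changes in both (Cogley and Sargent (2005), Primiceri (2005)). Neglected changes in the coefficients pass into the residuals, where they can be mistaken for instantaneous causality.

The available remedies restrict the way in which the coefficients move. They are taken i.i.d. in Nicholls and Quinn (1982), of bounded variation in Dahlhaus and Polonik (2009), and smooth in Gao, Peng, Wu and Yan (2024). Mies (2023) obtains $\sqrt T$ inference on cumulated parameters under a weaker variation bound, by correcting a consistent local estimator. We ask what can be done when the coefficients are subject to stability only. There are then $d^2p$ incidental parameters, in the sense of Neyman and Scott (1948), for every $d$ observed numbers, and none of them can be estimated.

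It is shown that, for Gaussian errors, nothing is lost in the rate. Under the variance structure of Gianetto and Raïssi, instantaneous causality can still be tested at the rate $T^{-1/2}$. A constant innovation covariance can be estimated at the same rate. We also find exactly when this stops being true. If the variance has irregular fluctuations of amplitude $\omega\in[1/T,1/e]$, the minimax rate is
$$T^{-1/2}\{\log T/\log(1/\omega)\}^{dp/4}.$$
To our knowledge neither the moment condition behind these results nor the rates were known.

The starting point is that the coefficients have no effect at dates when the lagged variables vanish. Graham and Powell (2012) use the corresponding idea in panels with random coefficients, where it gives rates slower than the parametric one. Here a flat-top kernel (Politis and Romano (1999)) would lose a power of $\log T$, as in the estimation of normal mixture densities (Kim (2014)). The new step is to keep the bandwidth fixed and to cancel the bias exactly, using the more remote past. Moment conditions free of incidental parameters are the aim of functional differencing in short panels (Bonhomme (2012)). Ours holds along a single trajectory. It is also orthogonal to a high order with respect to the variance, in the sense of Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Orthogonality of a fixed order would not dispose of the coefficients, since it calls for consistent preliminary estimates.

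The paper is organized as follows. Section 2 presents the model and the moment condition. Section 3 gives the test and the matching lower bound, and Section 4 concludes. The proofs are in the Appendix.

## 2 Vector autoregressive model with non constant coefficients

We observe $X_1,\dots,X_T\in\mathbb R^d$ following
$$X_t=A_tZ_t+u_t,\qquad Z_t=(X_{t-1}',\dots,X_{t-p}')'\in\mathbb R^k,\qquad k=dp. \tag{2.1}$$
Here $X_t=0$ for $t\le0$, the $u_t$ are independent $\mathcal N(0,\Sigma_t)$, and the matrices $A_t$ and $\Sigma_t$ are deterministic and may depend on $T$. Let $F_t$ be the companion matrix of $A_t$. We write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random element. Fix $\rho\in(0,1)$, $\beta\in(0,1]$ and $M\ge2\rho^{-p}$. Let $\mathcal S$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/M,M]$, and let $\omega=\omega_T\ge0$.

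**Assumption A1:** (i) $|F_tF_{t-1}\cdots F_{t-j+1}|\le M\rho^j$ and $\Sigma_t\in\mathcal S$ for $1\le j\le t\le T$.

(ii) The set $\{1,\dots,T\}$ splits into at most $M$ intervals, on each of which $|\Sigma_t-\Sigma_s|\le M(|t-s|/T)^\beta+\omega$.

Consecutive coefficient matrices need not be close. The piecewise Lipschitz variances of Gianetto and Raïssi correspond to $\omega=0$ and $\beta=1$, while (ii) is no restriction if $\omega\ge M$. Our results are uniform over **A1**. By conditioning they extend to random parameters which satisfy **A1** and are independent of the standardized errors, such as those driven by a hidden Markov chain.

Unless otherwise stated, $c$ and $C$ are positive constants which depend only on $d,p,M,\rho,\beta$ and on the function $\kappa$ below. Under **A1**(i), $X_t$ is a moving average of the errors with coefficients bounded by $M\rho^j$, and $|A_t|\le M$. Hence the covariance matrix of $(X_1,\dots,X_T)$, and of any subvector, has its eigenvalues in $[c,C_*]$, where $C_*=M^3/(1-\rho)^2$.

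Put $\gamma=16MC_*$, and let $\phi$ and $\nu$ be the $\mathcal N(0,I_d)$ and $\mathcal N(0,\gamma I_d)$ densities. Let $V_{J,N}$ be the span of the monomials on $\mathbb R^d$ with degree in $[J,N]$. Given $R>0$, fix a function $\kappa$ whose Fourier transform $\hat\kappa(y)=\int e^{-iy'x}\kappa(x)dx$ is smooth and even, takes values in $[0,1]$, equals $1$ for $|y|\le R$ and vanishes for $|y|\ge2R$. Set $\kappa_N(x)=N^{d/2}\kappa(\sqrt Nx)$.

**Lemma 2.1.** *There exist $R>0$ and an integer $C_0\ge1$, depending only on $d$ and $\gamma$, with the following property. Let $\theta\in(0,1]$, let $N\ge1$ be an integer, and take either*

(a) *$f=\kappa_N$ and $J=1$, or*

(b) *$f=1$ and $J=\theta N$.*

*Let $g$ be the orthogonal projection of $f$, in $L^2(\nu)$, on the space of polynomials of degree at most $C_0N$ which satisfy*
$$\int gP\phi=0\quad\text{for all }P\in V_{J,N}. \tag{2.2}$$
*Then, with constants $c,C$ which may also depend on $\theta$,*
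$$|(g-f)(x)|+|\nabla(g-f)(x)|\le Ce^{-cN}e^{|x|^2/(4\gamma)}. \tag{2.3}$$

The polynomial $g$ is found by solving a linear system. It is essential that $C_0$ does not depend on $\theta$, because we now set
$$b=2C_0+1,\qquad\theta=1/(2pb^p),\qquad N_\ell=2nb^{\ell-1}\quad(\ell\ge1),$$
where $n\ge2$ is an even integer. Let $(f_\ell,J_\ell,g_\ell)$ be given by the lemma with $N=N_\ell$, using case (a) for $\ell\le p$ and case (b) for $\ell>p$. For $S\in\mathcal S$ and $p\le L<t$ define
$$w_t^L(S)=\prod_{\ell=1}^Lg_\ell(S^{-1/2}X_{t-\ell}),\qquad w_t(S)=w_t^{t-1}(S).$$

**Proposition 1.** *Let $t>p$, and suppose that $\Sigma_s=S$ for all $s<t$. Whatever the matrices $A_s$, we have $E\{w_t(S)P\}=0$ for every polynomial $P$ in $X_1,\dots,X_{t-1}$ which has degree at most $n$ and vanishes when $Z_t=0$. In particular*
$$E\{w_t(S)(X_tX_t'-\Sigma_t)\}=0. \tag{2.4}$$
*Under **A1**(i), if $n$ exceeds a constant $n_0$, then $c\le Ew_t(S)\le C$ and $Ew_t(S)^2\le Cn^{k/2}$.*

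**Remark 2.1.** The first $p$ factors of $w_t$ approximate a kernel of bandwidth $n^{-1/2}$ around $Z_t=0$. They leave a bias which, as a function of earlier observations, has a zero of high order at the origin. Such a function is concentrated on large values of its argument. The next factor can therefore raise the order of the zero while staying very close to one on typical data. The orders grow geometrically and the costs in variance are summable, so that (2.4) is exact for a fixed $n$.

## 3 Testing for instantaneous causality

Write $X_t=(X_{1t}',X_{2t}')'$, and let $\Sigma_t^{12}$ be the corresponding off-diagonal block of $\Sigma_t$. Within **A1** we test

- $H_0$: $\Sigma_t^{12}=0$ for all $t$, against
- $H_1(\varepsilon)$: some entry of $\Sigma_t^{12}$, or its opposite, is at least $\varepsilon$ throughout an interval of at least $T/M$ dates.

The alternative includes covariances which change sign and have average zero. Define
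$$\Lambda=\max\{1,\min(\log T,\log(1/\omega))\},\qquad\varepsilon_T=T^{-1/2}(\log T/\Lambda)^{dp/4}.$$

### 3.1 Tests based on the assumption of constant coefficients

Take $d=2$, $p=1$, $\Sigma_t=I_2$ and $A_t=s_t\mathbf 1\mathbf 1'/4$, where $\mathbf 1=(1,1)'$, $s_t=\pm1$ and $T^{-1}\sum s_t\to0$. Then $H_0$ holds. The variance of $X_t$ does not depend on the signs and tends to $I_2+\mathbf 1\mathbf 1'/6$, while the average lag one autocovariance tends to zero. The OLS estimator therefore tends to zero, and the average product of the two residuals tends to $1/6$. The statistic of Gianetto and Raïssi grows like $T$ while its bootstrap version stays bounded in probability. Their test thus rejects with probability tending to one.

### 3.2 A bootstrap test allowing for arbitrary coefficients

For a large constant $a$, set
$$n=2\lceil a\log T/\Lambda\rceil,\quad L=p+\lceil\log\Lambda\rceil,\quad m=\lceil(\log T)^2\rceil,\quad B=\lceil(\log T)^3\rceil,\quad W=\lceil T^{1/3}\rceil.$$
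Note that $n$ does not depend on $T$ when $\omega=0$. For $1\le j\le\bar j=\lfloor(T-W-p)/B\rfloor$, let $\tau_j=W+p+(j-1)B$, and let $I_j$ be the block of dates $\tau_j+m<t\le\tau_j+B$.

Only a crude estimate of the local variance is needed. With $h=W^{-1/(4k+4)}$ and $\chi_t=(1-|Z_t|/h)_+$, form
$$\sum_{\tau_j-W<t\le\tau_j}\chi_tX_tX_t'\Big/\sum_{\tau_j-W<t\le\tau_j}\chi_t, \tag{3.1}$$
and let $\hat S_j$ be this matrix with its eigenvalues truncated to $[1/M,M]$. Take $\hat S_j=I_d$ if the denominator vanishes. The statistic and its bootstrap version are
$$U=\max_{i\le\bar j}\Big|\sum_{j\le i}\hat\zeta_j\Big|,\qquad U^*=\max_{i\le\bar j}\Big|\sum_{j\le i}\xi_j\hat\zeta_j\Big|,\qquad\hat\zeta_j=\sum_{t\in I_j}w_t^L(\hat S_j)\,X_{2t}\otimes X_{1t},$$
where the $\xi_j$ are i.i.d. $\mathcal N(0,1)$ and independent of the data. This is the construction of Gianetto and Raïssi, with weighted observations in place of residuals and with one multiplier per block as in Shao (2011). No autoregression is fitted.

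Let $q^*$ be the conditional $(1-\alpha)$ quantile of $U^*$, and put $v_T=\sqrt T\,n^{k/4}$. The test rejects $H_0$ if $U>\min(q^*,av_T)$. The bound $av_T$ is asymptotically inactive under $H_0$. It prevents an oscillating covariance from inflating the critical value under the alternative.

**Proposition 2.** *Let $\alpha\in(0,1)$, and let $a$ exceed a constant depending only on $d,p,M,\rho,\beta,\kappa,\alpha$. Under **A1** the following hold for every sequence $\omega_T$.*

(i) *$\sup_{H_0}|P(\text{reject})-\alpha|\to0$.*

(ii) *There is a constant $C_a$ such that, for every $\Delta>0$,*
$$\liminf_{T\to\infty}\ \inf_{H_1(\Delta\varepsilon_T)}P(\text{reject})\ge1-C_a/\Delta^2.$$

(iii) *If $\Sigma_t=\Sigma$ is constant and $\omega=0$ is used, then, uniformly in the coefficients,*
$$\sum_j\sum_{t\in I_j}w_t^L(\hat S_j)X_tX_t'\Big/\sum_j\sum_{t\in I_j}w_t^L(\hat S_j)=\Sigma+O_p(T^{-1/2}).$$

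### 3.3 Optimality of the rate

**Proposition 3.** *Under **A1**, for all large $T$, all $\omega\ge0$, all $\Delta\in(0,1]$ and every test,*
$$\inf_{H_1(\Delta\varepsilon_T)}P(\text{reject})\le\sup_{H_0}P(\text{reject})+C\Delta.$$
*This remains true if the alternative is restricted to constant $\Sigma_t^{12}$.*

Thus $\varepsilon_T$ is the minimax rate. Three cases are displayed below.

| Irregular part of the variance | Minimax rate |
|---|---|
| $\omega\le T^{-c}$ for some $c>0$ | $T^{-1/2}$ |
| $\omega=1/\log T$ | $T^{-1/2}(\log T/\log\log T)^{dp/4}$ |
| fixed $\omega>0$ | $T^{-1/2}(\log T)^{dp/4}$ |

With known coefficients, the partial sums of $u_{2t}\otimes u_{1t}$ attain the rate $T^{-1/2}$ for every $\omega$. The logarithmic loss therefore occurs only when the coefficients and the variance are both irregular.

The last result shows that it matters that the coefficients do not react to the process, as they do in threshold models. Let $e_1,\dots,e_d$ be the canonical basis and $v=e_1+e_d$.

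**Proposition 4.** *Fix $\varrho>0$. Consider the null models $X_t=A_t(Z_t)Z_t+u_t$, where the $u_t$ are i.i.d. $\mathcal N(0,I_d)$ and the $A_t(\cdot)$ are measurable with $|A_t(z)|\le\varrho$. If $0<\varepsilon=o(T^{-2/(dp+4)})$, the power of any test against i.i.d. $\mathcal N(0,I_d+\varepsilon vv')$ observations exceeds its size by at most $o(1)$.*

## 4 Conclusion

In a stable Gaussian VAR model, testing instantaneous causality does not require the dynamics to be constant, smooth or even estimable. The parametric rate survives if and only if the irregular part of the variance decreases at least like a power of $T$. Otherwise the loss is at most a power of $\log T$, and its exact order has been found.

These results are asymptotic. The tuning uses the bounds in **A1**, the constants in the proofs are large, and no claim is made about small samples. The moment condition also relies on Gaussian errors, which Gianetto and Raïssi do not need. The case of an unknown error distribution remains open.

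## Appendix

Let $H_j$ and $H_{\mathbf i}$ denote the univariate and multivariate monic Hermite polynomials for the standard normal law. We use the following known results.

- A polynomial of degree at most $N$ in a Gaussian vector satisfies $\|P\|_4\le3^{N/2}\|P\|_2$ (Janson (1997), Chapter 5).
- For real $x$, $|H_j(x)|\le\sqrt{j!}\,e^{x^2/4}$ (Indritz (1961)).
- If $X$ is Gaussian with covariance at most $C_*I$, $F$ is locally Lipschitz and $q\ge2$, then in any dimension (Pisier (1986))
$$\|F(X)-EF(X)\|_q\le C_q\|\nabla F(X)\|_q. \tag{A.1}$$

We also use the expansion, for $|\sigma|<1$, of the density of $\mathcal N(0,1+\sigma)$ with respect to $\mathcal N(0,1)$:
$$(1+\sigma)^{-1/2}e^{\sigma x^2/(2+2\sigma)}=\sum_{j\ge0}\sigma^jG_j(x),\qquad G_j=\frac{H_{2j}}{2^jj!},\qquad\|G_j\|_2^2=\binom{2j}j4^{-j}\le1. \tag{A.2}$$

**Proof of Lemma 2.1.** Write $\|\cdot\|_\phi$ and $\|\cdot\|_\nu$ for the two $L^2$ norms. For $F\in L^2(\nu)$, let $F_{[j]}$ be its Hermite component of degree $j$. Let $\Pi$ be the projection in $L^2(\nu)$ on the polynomials of degree at most $C_0N$.

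For a polynomial $P$ of degree at most $N$ put $P^\circ=P\phi/\nu$, so that $\int FP\phi=\langle F,P^\circ\rangle_\nu$. The function $\phi^2/\nu$ is a multiple of a Gaussian density $\bar\phi$ with variance $\gamma/(2\gamma-1)>1/2$. Hence $\phi/\bar\phi\in L^2(\bar\phi)$, and the Cauchy-Schwarz inequality and the fourth moment bound give
$$\|P\|_\phi\le C_1^N\|P^\circ\|_\nu,\qquad C_1=C_1(d,\gamma). \tag{A.3}$$
If $P=\sum c_{\mathbf i}H_{\mathbf i}/\sqrt{\mathbf i!}$, set $\tilde P(z)=\sum c_{\mathbf i}z^{\mathbf i}/\sqrt{\mathbf i!}$ for $z\in\mathbb C^d$. Then
$$\int P(x)e^{z'x}\phi(x)dx=e^{z'z/2}\tilde P(z),\qquad|\tilde P(z)|^2\le\|P\|_\phi^2\sum_{j\le N}\frac{|z|^{2j}}{j!}\le2^N\|P\|_\phi^2e^{|z|^2/2}. \tag{A.4}$$
Since $P(z)=\int\tilde P(z+ix)\phi(x)dx$ and $|z+ix|^2\le3|z|^2+\frac32|x|^2$, we also have
$$|P(z)|\le2^{N/2+d}e^{3|z|^2/4}\|P\|_\phi. \tag{A.5}$$

*Step 1: $f$ nearly satisfies (2.2).* We claim that
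$$\Big|\int fP\phi\Big|\le Ce^{-cN}\|P^\circ\|_\nu\qquad(P\in V_{J,N}). \tag{A.6}$$
In case (a), $P(0)=0$, so the integral equals $(2\pi)^{-d}\int\{\hat\kappa(y/\sqrt N)-1\}\widehat{P\phi}(y)dy$. By (A.4), $|\widehat{P\phi}(y)|\le2^{N/2}\|P\|_\phi e^{-|y|^2/4}$. The integral is therefore at most $C(\sqrt2C_1e^{-R^2/8})^N\|P^\circ\|_\nu$ in absolute value. We fix $R$ so that $\sqrt2C_1e^{-R^2/8}<1$.

In case (b) we use the smallness of incomplete polynomials near the origin (Lorentz (1977)). By (A.3) and (A.5), $|P(z)|\le C_2^N\|P^\circ\|_\nu$ for $|z|\le\sqrt N$. As $P$ has a zero of order at least $\theta N$, the Schwarz lemma gives
$$|P(x)|\le(\varrho^\theta C_2)^N\|P^\circ\|_\nu\qquad(|x|\le\varrho\sqrt N,\ 0<\varrho<1).$$
Choose $\varrho$ with $\varrho^\theta C_2<1$. The integral over $|x|>\varrho\sqrt N$ is at most $\nu(|x|>\varrho\sqrt N)^{1/2}\|P^\circ\|_\nu$. This proves (A.6).

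*Step 2: choice of $C_0$.* The transform $\mathcal BF(z)=\int F(x)e^{z'x/\sqrt\gamma-z'z/2}\nu(x)dx$ maps $H_{\mathbf i}(x/\sqrt\gamma)$ to $z^{\mathbf i}$. Hence
$$\sum_j\lambda^{2j}\|F_{[j]}\|_\nu^2=\pi^{-d}\int_{\mathbb C^d}|\mathcal BF(\lambda z)|^2e^{-|z|^2}dz.$$
By (A.4), $\mathcal BP^\circ(z)=e^{-(1-1/\gamma)z'z/2}\tilde P(z/\sqrt\gamma)$, whose squared modulus is at most $2^N\|P\|_\phi^2e^{(1-1/(2\gamma))|z|^2}$. Fix $\lambda>1$ with $\lambda^2(1-1/(2\gamma))<1$. Using (A.3) we obtain $\sum_j\lambda^{2j}\|P^\circ_{[j]}\|_\nu^2\le C_3^N\|P^\circ\|_\nu^2$, with $C_3=C_3(d,\gamma)$. For $C_0$ large it follows that
$$\|\Pi P^\circ\|_\nu\ge\tfrac12\|P^\circ\|_\nu\qquad(\deg P\le N). \tag{A.7}$$
Next, the component of degree $j$ of $e^{iy'x}$ has squared norm $e^{-s}s^j/j!\le2^{-j}e^s$, where $s=\gamma|y|^2$. In case (a), Fourier inversion then gives $\|f_{[j]}\|_\nu\le CN^{d/2}e^{2\gamma R^2N}2^{-j/2}$. Increasing $C_0$, we get
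$$\|f_{[j]}\|_\nu\le C2^{-j/4}\qquad(j>C_0N). \tag{A.8}$$
This is trivial in case (b). Neither requirement on $C_0$ involves $\theta$.

*Step 3: the pointwise bound.* We have $g=\Pi f-q$, where $q$ is the projection of $\Pi f$ on $\{\Pi P^\circ:P\in V_{J,N}\}$. By (A.6)-(A.8),
$$\|q\|_\nu\le2\sup_{P\in V_{J,N}\setminus\{0\}}\frac{|\langle\Pi f,P^\circ\rangle_\nu|}{\|P^\circ\|_\nu}\le Ce^{-cN}+2\|f-\Pi f\|_\nu\le Ce^{-cN}.$$
Indritz's inequality and $H_j'=jH_{j-1}$ give
$$|F_{[j]}(x)|+|\nabla F_{[j]}(x)|\le C(j+1)^d\|F_{[j]}\|_\nu e^{|x|^2/(4\gamma)}.$$
Summing over the components of $f-g=q+\sum_{j>C_0N}f_{[j]}$ proves (2.3). $\square$

The next three lemmas use only **A1**(i). Their constants do not depend on $n,L,t$ or $S\in\mathcal S$. Let
$$K_t(S)=\prod_{\ell\le p}f_\ell(S^{-1/2}X_{t-\ell})=n^{k/2}\mathcal K_S(\sqrt nZ_t),\qquad r_t(S)=w_t^L(S)-K_t(S).$$
Here $\mathcal K_S$ is a Schwartz function which does not depend on $n$. Both $K_t$ and its gradient are bounded by $Cn^k$.

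**Lemma A.1.** *For $1\le\ell\le L$,*
$$\big\|\sup_S|r_t|\big\|_{16}\le Ce^{-cn},\qquad\Big\|\sup_S\Big|\frac{\partial r_t}{\partial X_{t-\ell}}\Big|\Big\|_{16}\le Ce^{-cN_\ell},\qquad\|w_t-w_t^L\|_{16}\le Ce^{-cN_{L+1}}.$$
*The bounds remain true if these functions are evaluated at any centered Gaussian vector with covariance at most $C_*I$.*

**Proof.** For a set $I$ of lags, the choice of $\gamma$ gives
$$E\exp\Big\{16\sum_{\ell\in I}\frac{M|X_{t-\ell}|^2}{4\gamma}\Big\}\le2^{d\,\#I/2}.$$
Expand $\prod_\ell\{f_\ell+(g_\ell-f_\ell)\}$ according to the set $I$ of lags at which $g_\ell-f_\ell$ is chosen. By (2.3), the term of index $I$ and each of its derivatives have a supremum over $S$ whose $L^{16}$ norm is at most $Cn^k\prod_{\ell\in I}(Ce^{-cN_\ell})$.

The product $\prod_\ell(1+Ce^{-cN_\ell})$ is bounded. So the sum over the sets containing a given lag $\ell$ is at most $Cn^ke^{-cN_\ell}\le Ce^{-cN_\ell/2}$. Only nonempty sets contribute to $r_t$. Only sets containing $\ell$ contribute to its derivative at a lag $\ell>p$, while $N_\ell\le Cn$ for $\ell\le p$. Only sets containing a lag greater than $L$ contribute to $w_t-w_t^L$. The three bounds follow. $\square$

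**Lemma A.2.** *Let $\varphi_t$ be the density of $Z_t$. Then*
$$|Ew_t^L(S)-(\det S)^{p/2}\varphi_t(0)|+|E\{w_t^L(S)Z_tZ_t'\}|\le Ce^{-cn}.$$
*Moreover $cn^{k/2}\le EK_t^2\le Cn^{k/2}$. For $n\ge n_0$ and any set $I$ of dates greater than $L$, the sum $\zeta=\sum_{t\in I}w_t^L(S)X_{2t}\otimes X_{1t}$ satisfies*
$$c\,n^{k/2}\#I\le E|\zeta-E\zeta|^2\le C\,n^{k/2}\#I. \tag{A.9}$$

**Proof.** In the first assertion, $w_t^L$ may be replaced by $K_t$ because of Lemma A.1. As a function of $Z_t$, $K_t$ has a Fourier transform which is bounded by $(\det S)^{p/2}$ and equals this value for $|y|\le c\sqrt n$. The Fourier transforms of $\varphi_t(z)$ and $zz'\varphi_t(z)$ are bounded by $Ce^{-c|y|^2}$. Parseval's formula and Fourier inversion at zero give the result.

The second assertion follows from $EK_t^2=n^{k/2}\int\mathcal K_S^2(z)\varphi_t(z/\sqrt n)dz$ and $ce^{-C|z|^2}\le\varphi_t(z)\le C$.

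For (A.9), put $\mu_t=A_tZ_t$ and split the summand into
$$K_t\,u_{2t}\otimes u_{1t}+K_t(\mu_{2t}\otimes u_{1t}+u_{2t}\otimes\mu_{1t})+K_t\,\mu_{2t}\otimes\mu_{1t}+r_t\,X_{2t}\otimes X_{1t}.$$
The first two terms are martingale differences. The first has second moment between $cn^{k/2}$ and $Cn^{k/2}$. The second has second moment at most $CE(K_t^2|Z_t|^2)\le Cn^{k/2-1}$.

For functions $Y_t$ of $X_t,\dots,X_{t-L}$, (A.1) and Minkowski's inequality give
$$\Big\|\sum_{t\in I}(Y_t-EY_t)\Big\|_2\le C\sqrt{\#I}\sum_{\ell=0}^L\max_{t\in I}\Big\|\frac{\partial Y_t}{\partial X_{t-\ell}}\Big\|_2. \tag{A.10}$$
The third term is $n^{k/2-1}$ times a Schwartz function of $\sqrt nZ_t$, with uniformly bounded seminorms. Its gradient therefore has $L^2$ norm at most $Cn^{k/4-1/2}$. For the fourth term, the sum over $\ell$ in (A.10) is at most $Ce^{-cn}$ by Lemma A.1. Thus the first term dominates when $n$ is large. $\square$

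**Proof of Proposition 1.** The bounds on $Ew_t$ and $Ew_t^2$ follow from Lemmas A.1 and A.2 with $L=t-1$.

Put $y_\ell=S^{-1/2}X_{t-\ell}$. For $\ell<t$ we have $y_\ell=\mu_\ell+\epsilon_\ell$, where $\mu_\ell$ is linear in $y_{\ell+1},\dots,y_{\ell+p}$, and $\epsilon_\ell$ is standard normal and independent of $(y_i)_{i>\ell}$. Call a monomial *heavy* if, for some $i$, its degree in the coordinates of $y_i$ is at least $J_i$. Let $\mathcal H_\ell$ be the span of the heavy monomials in $(y_i)_{i\ge\ell}$ with total degree at most $N_\ell/2$. As $J_1=\dots=J_p=1$ and $N_1=2n$, we have $P\in\mathcal H_1$.

We show that multiplying by $g_\ell(y_\ell)$ and integrating out $\epsilon_\ell$ maps $\mathcal H_\ell$ into $\mathcal H_{\ell+1}$. The resulting degree is at most $N_\ell/2+C_0N_\ell=N_{\ell+1}/2$. Write a heavy monomial as $Q(y_\ell)\bar Q$, where $\bar Q$ does not involve $y_\ell$. Its image is $\Phi(\mu_\ell)\bar Q$, where $\Phi$ is the polynomial
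$$\Phi(\mu)=E(g_\ell Q)(\mu+\epsilon_\ell)=e^{-|\mu|^2/2}\sum_{j\ge0}\frac1{j!}\int g_\ell(x)Q(x)(\mu'x)^j\phi(x)dx.$$
If $\bar Q$ is heavy, so is every monomial of the image.

Otherwise $J_\ell\le\deg Q\le N_\ell/2$, and (2.2) cancels all the terms with $j\le N_\ell/2$. Every monomial of $\Phi(\mu_\ell)$ then has degree greater than $N_\ell/2$ in $y_{\ell+1},\dots,y_{\ell+p}$. Its degree in one of them, say $y_{\ell+i}$, is an integer greater than $N_\ell/(2p)=\theta N_{\ell+p}$, hence at least $J_{\ell+i}$. So the image is again in $\mathcal H_{\ell+1}$.

After $t-1$ steps, $E(w_tP)$ is the value of an element of $\mathcal H_t$ at $y_t=y_{t+1}=\dots=0$. This value is zero. Finally, since $u_t$ is independent of the past, the left side of (2.4) equals $A_tE(w_tZ_tZ_t')A_t'=0$. $\square$

**Lemma A.3.** *If $|\Sigma_s-S|\le\delta$ for all $s<t$, then*
$$|E\{w_t^L(S)Z_tZ_t'\}|\le Cn^k(C\delta\sqrt L)^{n/2}+Ce^{-cN_{L+1}}.$$

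**Proof.** By Lemma A.2 we may assume that $\bar\delta=M\delta\sqrt{dL}\le1/2$. Let $E_0$ refer to the model with the same coefficients and constant variance $S$. Let $\Gamma$ and $\Gamma_0$ be the covariance matrices of $(X_{t-1},\dots,X_{t-L})$ in the true model and in this one. Then $(1-M\delta)\Gamma_0\le\Gamma\le(1+M\delta)\Gamma_0$. In suitable linear coordinates, $\Gamma_0=I$ and $\Gamma=\mathrm{diag}(1+\sigma_i)$ with $\sum\sigma_i^2\le\bar\delta^2$.

By (A.2), the likelihood ratio $\mathcal L$ of this vector has only Hermite components of even degree. The one of degree $2j$ has norm at most $\bar\delta^j$. Let $P$ be the sum of the components of degree at most $n-2$. Under $E_0$ we have $\|P\|_2\le2$ and $\|\mathcal L-P\|_2\le2\bar\delta^{n/2}$. Proposition 1 gives $E_0(w_tZ_tZ_t'P)=0$. Therefore
$$E(w_t^LZ_tZ_t')=E_0\{w_t^LZ_tZ_t'(\mathcal L-P)\}+E_0\{(w_t^L-w_t)Z_tZ_t'P\}.$$
Hölder's inequality and Lemma A.1 conclude the proof. $\square$

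Call $j$ *regular* if $(\tau_j-W,\tau_j+B]$ lies within one interval of **A1**(ii).

**Lemma A.4.** *There are deterministic $S_j\in\mathcal S$ with $P(|\hat S_j-S_j|>W^{-1/8})\le C/T$. For regular $j$ and $\tau_j<s\le\tau_j+B$, we have $|S_j-\Sigma_s|+W^{-1/8}\le Ce^{-c\Lambda}$.*

**Proof.** Define $S_j$ like $\hat S_j$, with the numerator and denominator of (3.1) replaced by their expectations. We have $E\chi_t\ge ch^k$ and $|E(\chi_tX_tX_t')-\Sigma_tE\chi_t|\le M^2h^2E\chi_t$. So the ratio of expectations is within $M^2h^2$ of a convex combination of the $\Sigma_t$ in the window.

Truncation of the eigenvalues is the Frobenius projection on the convex set $\mathcal S$, and is thus a contraction. For regular $j$ this gives $|S_j-\Sigma_s|\le C\min(1,\omega+T^{-c})$, and the second assertion follows.

The gradients of the numerator and denominator have $L^{24}$ norm at most $C\sqrt W/h$. By (A.1), their fluctuations divided by the expected denominator have $L^{24}$ norm at most $CW^{-1/2}h^{-k-1}=CW^{-1/4}$. Markov's inequality bounds the stated probability by $CW^{-3}\le C/T$. $\square$

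**Proof of Proposition 2.** All bounds are uniform over **A1** and hold for large $T$. Since $n\ge2a$, we may assume that $n\ge n_0$.

*Step 1: reduction to independent blocks.* Let $\tilde X^{(j)}$ solve (2.1) for $t>\tau_j$ with the same errors, and be zero at dates $t\le\tau_j$. The previous lemmas apply to this process after a shift of the time origin. Let $\tilde\zeta_j(S)$ be the block sum computed from $\tilde X^{(j)}$, with a fixed $S$ in place of $\hat S_j$. Let $\pi_t(S)\in[c,C]$ be the mean of the corresponding weight, and set
$$\eta_j(S)=\tilde\zeta_j(S)-E\tilde\zeta_j(S),\qquad b_j(S)=E\tilde\zeta_j(S)-\sum_{t\in I_j}\pi_t(S)\,\mathrm{vec}\,\Sigma_t^{12}.$$
The function $\eta_j(\cdot)$ depends only on the errors at dates in $(\tau_j,\tau_j+B]$. The vectors $\eta_j=\eta_j(S_j)$ are therefore independent. By (A.9) and Lemma A.1,
$$cBn^{k/2}\le E|\eta_j|^2\le CBn^{k/2},\qquad\|\eta_j\|_4\le(\log T)^C. \tag{A.11}$$
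We claim that
$$\hat\zeta_j=\eta_j+\sum_{t\in I_j}\pi_t(\hat S_j)\,\mathrm{vec}\,\Sigma_t^{12}+D_j,\qquad\max_i\Big|\sum_{j\le i}D_j\Big|^2+\sum_j|D_j|^2=o_p(T). \tag{A.12}$$
Indeed $D_j$ is the sum of three terms.

The first is $\hat\zeta_j-\tilde\zeta_j(\hat S_j)$. We have $\|X_s-\tilde X_s^{(j)}\|_8\le C\rho^{s-\tau_j}$, and only dates with $s-\tau_j\ge m-L$ are involved. Convex combinations of $X$ and $\tilde X^{(j)}$ are Gaussian with covariance at most $C_*I$. Integrating the gradient along the segment between them and using Lemma A.1, we bound the $L^2$ norm of this term by $(\log T)^C\rho^{m-L}\le T^{-2}$.

The second is $\eta_j(\hat S_j)-\eta_j(S_j)$. It is a martingale difference, because $\hat S_j$ depends only on dates up to $\tau_j$. Linear interpolation of $S^{-1/2}$ and Lemma A.1 give $\|\eta_j(S)-\eta_j(\bar S)\|_2\le(\log T)^C|S-\bar S|$ on $\mathcal S$. By Lemma A.4, this term has $L^2$ norm $O(T^{-c})$. Doob's inequality controls its partial sums.

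The third is $b_j(\hat S_j)$. For fixed $S$,
$$|b_j(S)|\le C\sum_{t\in I_j}|E\{w_t^L(S)Z_tZ_t'\}|,$$
where the expectations refer to $\tilde X^{(j)}$. By Lemma A.2 this is always at most $CB$. Suppose now that $j$ is regular and $|S-S_j|\le W^{-1/8}$. Lemma A.3 applies with $\delta=Ce^{-c\Lambda}$, and $N_{L+1}\ge n\Lambda\ge2a\log T$.

- If $\Lambda$ exceeds a constant $\Lambda_0$, then $C\delta\sqrt L\le e^{-c\Lambda/2}$, and each expectation is at most $Cn^kT^{-ca}$.
- If $\Lambda\le\Lambda_0$, Lemma A.2 bounds each expectation by $Ce^{-cn}\le CT^{-2ca/\Lambda_0}$.

For large $a$ we get $|b_j(S)|\le B/T$ in both cases. There are at most $C(W+B)/B$ irregular indices, so Lemma A.4 yields $E\sum_j|b_j(\hat S_j)|=O(T^{1/3})$. This proves (A.12).

*Step 2: level.* Take any sequence of null models, and let $V_T(s)=v_T^{-2}\sum_{j\le s\bar j}E\eta_j\eta_j'$. By (A.11), $|V_T(s)-V_T(s')|\le C(|s-s'|+1/\bar j)$. So every subsequence has a further one along which $V_T$ converges uniformly to a continuous $V$ with $c\le\mathrm{tr}\,V(1)\le C$. We work along the latter.

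Lyapunov's condition holds by (A.11). The functional central limit theorem (Ethier and Kurtz (1986), Theorem 7.1.4) and (A.12) give $U/v_T\Rightarrow\sup_s|G(s)|$. Here $G$ is the continuous centered Gaussian process with independent increments and variance $V$.

By Chebyshev's inequality and (A.12), $v_T^{-2}\sum_{j\le s\bar j}\hat\zeta_j\hat\zeta_j'\to V(s)$ in probability. The convergence is uniform in $s$ by monotonicity. Given the data, the bootstrap partial sums are Gaussian with independent increments and this variance. Hence $U^*/v_T$ has the same conditional limit law, in probability.

This law is that of the norm of a nonzero centered Gaussian element of a separable Banach space, so it is continuous (Tsirelson (1975)). It follows that $P(U>q^*)\to\alpha$. Finally, Kolmogorov's inequality gives $(q^*)^2\le\alpha^{-1}\sum_j|\hat\zeta_j|^2$. With probability tending to one this is at most $Cv_T^2/\alpha$, where $C$ does not depend on $a$. The bound $av_T$ is thus asymptotically inactive if $a^2>C/\alpha$. This proves (i).

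*Step 3: power.* Under $H_1(\varepsilon)$, the blocks contained in the interval of the alternative comprise at least $T/(2M)$ dates. Summing (A.12) over these blocks gives
$$2U\ge cT\varepsilon-2\max_i\Big|\sum_{j\le i}\eta_j\Big|-o_p(v_T).$$
The maximum has second moment at most $Cv_T^2$, and $T\varepsilon_T\ge(4a)^{-k/4}v_T$. For $\varepsilon=\Delta\varepsilon_T$, Markov's inequality gives $P(U\le av_T)\le C_a/\Delta^2+o(1)$, which is (ii).

*Step 4: estimation.* In (iii), $n$ is fixed. Repeat Step 1 with $X_tX_t'-\Sigma$, and then with $1$, in place of $X_{2t}\otimes X_{1t}$. The drift terms in (A.12) become $0$ and $\sum_{t\in I_j}\pi_t(\hat S_j)$. In both cases $E|\eta_j|^2\le C_aB$, by (A.10) and Lemma A.1. Hence $\sum w_t^L(X_tX_t'-\Sigma)=O_p(\sqrt T)$ and $\sum w_t^L\ge cT-O_p(\sqrt T)$. $\square$

**Proof of Proposition 3.** We use mixtures with matched moments, in the manner of Lepski, Nemirovski and Spokoiny (1999). Put $\varepsilon=\Delta\varepsilon_T$ and $\Omega=e_1e_d'+e_de_1'$. By Pinsker's inequality, it suffices to find mixtures over $H_1(\varepsilon)$ and $H_0$ with Kullback-Leibler divergence at most $C\Delta^2$.

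Let $\varrho=\varrho_0e^{-\Lambda}$ and $N=\lfloor c_0\log T/\Lambda\rfloor$, where the small constants $\varrho_0$ and $c_0$ are chosen below, in this order. If $N=0$, then $\varepsilon_T\le CT^{-1/2}$, and it is enough to compare i.i.d. $\mathcal N(0,I_d+\varepsilon\Omega)$ and $\mathcal N(0,I_d)$ samples. Assume that $N\ge1$. Then $\Lambda<\log T$, so that $2\varrho\le\omega$.

*Step 1: models on a block.* Consider a block of $B_0=N^k+p$ dates. For $p<t\le B_0$ and $\vartheta=(\sigma,\mathbf a,\mathbf b)\in[-\varrho,\varrho]^{3k}$, modify standard white noise in three ways.

- The $k$ coordinates of $(u_{t-1},\dots,u_{t-p})$ receive the variances $1+\sigma_i$.
- The first and last rows of $A_t$ become $\mathbf a'$ and $\mathbf b'$.
- The matrix $\varepsilon\Omega$ is added to the variance at every date.

Let $\mathcal L_t(\vartheta,\varepsilon)$ be the density with respect to standard white noise, under which all norms are now computed. Write $\mathcal L(0,\varepsilon)$ when $\vartheta=0$.

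Any concatenation of such blocks satisfies **A1** for small $\varrho_0$. The variance conditions are clear. For stability, the companion matrix of zero has norm at most one and its $p$-th power vanishes. So products of $p$ of the $F_s$ have norm at most $\rho^p$, and shorter products have norm at most $2$. This suffices because $M\ge2\rho^{-p}$. The blocks are independent. The concatenation belongs to $H_1(\varepsilon)$, and to $H_0$ when $\varepsilon$ is replaced by $0$.

Let $x_t$ and $y_t$ be the first and last coordinates of $X_t$, and put $z=Z_t$. Then
$$\mathcal L_t(\vartheta,0)=\prod_{i=1}^k\Big\{\sum_j\sigma_i^jG_j(z_i)\Big\}\exp\Big\{x_t\mathbf a'z-\tfrac12(\mathbf a'z)^2+y_t\mathbf b'z-\tfrac12(\mathbf b'z)^2\Big\}.$$
By (A.2), this is holomorphic in $\vartheta$ and bounded in $L^2$ on a fixed complex polydisc. Its Taylor coefficients thus satisfy $\|\mathcal L_{t,\mathbf i}\|_2\le C^{1+|\mathbf i|}$, where $|\mathbf i|$ is the total degree. The coefficient of $\sigma^{\mathbf j}a_ib_i$ is $x_ty_tz_i^2\prod_lG_{j_l}(z_l)$.

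*Step 2: imitating the score $x_ty_t$ of $\varepsilon$.* Define
$$\psi_1=\frac1{s_N}\sum_{j\le N}(-1)^jG_j,\qquad s_N=\sum_{j\le N}\binom{2j}j4^{-j}\ge\sqrt N,\qquad\psi(z)=\prod_{i=1}^k\psi_1(z_i).$$
Then $\psi_1(0)=1$ and $\|\psi\|_2^2=s_N^{-k}\le N^{-k/2}$.

The even polynomial $(1-\psi_1(x))/x^2$ is bounded by $C^N$ for $|x|\le1$, by (A.5) and the maximum principle. Elsewhere it is bounded by $|1-\psi_1(x)|$. Its $L^2$ norm, and hence the sum of the absolute values of its coefficients on the $G_j$, is at most $C^N$. Since $1-\psi(z)=\sum_i(1-\psi_1(z_i))\prod_{l<i}\psi_1(z_l)$, we obtain, with $N'=kN+2$,
$$x_ty_t\{1-\psi(Z_t)\}=\sum_{1\le|\mathbf i|\le N'}c_{\mathbf i}\mathcal L_{t,\mathbf i},\qquad\sum|c_{\mathbf i}|\le C^N.$$

Lagrange interpolation at $3N'+1$ equally spaced points of $[-\varrho,\varrho]$ gives signed measures $\mu_j$ with $\int s^id\mu_j(s)=\mathbf 1_{\{i=j\}}$ for $0\le i,j\le3N'$. The total variation of $\mu_j$ is at most $(2e)^{3N'}\varrho^{-j}$. Let $\mu=\sum c_{\mathbf i}\,\mu_{i_1}\otimes\dots\otimes\mu_{i_{3k}}$. It has total mass zero and total variation at most $C^N\varrho^{-N'}$. Its moments of degree at most $3N'$ are the $c_{\mathbf i}$, extended by zero. Therefore, for small $\varrho_0$,
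$$\Big\|\int\mathcal L_t(\vartheta,0)d\mu-x_ty_t\{1-\psi(Z_t)\}\Big\|_2\le C^N\varrho^{-N'}\sum_{|\mathbf i|>3N'}(C\varrho)^{|\mathbf i|}\le e^{-N}. \tag{A.13}$$
The positive and negative parts $\mu_\pm$ have a common mass $m_0\le e^{CN\Lambda}$. This is at most $T^{1/10}$ for small $c_0$.

*Step 3: the mixtures.* Put $\bar m=N^km_0$, so that $\varepsilon\bar m\le1/2$ for large $T$. Define the probability densities
$$p_0=1-\varepsilon\bar m+\varepsilon\sum_{t>p}\int\mathcal L_t(\vartheta,0)d\mu_+,\qquad p_1=(1-\varepsilon\bar m)\mathcal L(0,\varepsilon)+\varepsilon\sum_{t>p}\int\mathcal L_t(\vartheta,\varepsilon)d\mu_-.$$
Mehler's formula gives
$$\Big\|\mathcal L(0,\varepsilon)-1-\varepsilon\sum_tx_ty_t\Big\|_2^2=(1-\varepsilon^2)^{-B_0}-1-B_0\varepsilon^2\le CB_0^2\varepsilon^4.$$
We also have $\|\mathcal L_t(\vartheta,\varepsilon)-\mathcal L_t(\vartheta,0)\|_2\le C\varepsilon\sqrt{B_0}$. Indeed, the density is the product of a factor for the dates $t-p,\dots,t$, which is uniformly Lipschitz in $\varepsilon$ in $L^2$, and an independent Mehler factor for the other dates. Together with (A.13), these bounds give
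$$\Big\|p_1-p_0-\varepsilon\Big\{\sum_{t\le p}x_ty_t+\sum_{t>p}x_ty_t\psi(Z_t)\Big\}\Big\|_2\le C(\varepsilon N^ke^{-N}+\varepsilon^2B_0+\varepsilon^2\bar m\sqrt{B_0})\le C\varepsilon.$$
The terms in braces are orthogonal, and their sum has squared norm at most $p+N^{k/2}$. Since $p_0\ge1/2$, the $\chi^2$ divergence on one block is at most $C\varepsilon^2B_0N^{-k/2}$. So is the Kullback-Leibler divergence.

Use these mixtures independently on $\lfloor T/B_0\rfloor$ blocks, and the two i.i.d. models on the remaining dates. As $N\ge c\log T/\Lambda$, the total divergence is at most $C\varepsilon^2(TN^{-k/2}+B_0)\le C\Delta^2$. $\square$

**Proof of Proposition 4.** Let the $\xi_t$ be i.i.d. and finitely supported, with the same moments as $\mathcal N(0,1)$ up to order $2k+3$. Such a law is given by Gauss quadrature. Put
$$A_t(z)=\sqrt\varepsilon\,\xi_t\,vz'/|z|^2\quad\text{if }|z|\ge C_4\sqrt\varepsilon,$$
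and $A_t(z)=0$ otherwise. Here $C_4$ is large enough that $|A_t(z)|\le\varrho$, and constants may depend on $\varrho$. Averaging over the $\xi_t$ gives a mixture of null models. We compare its transition law with $\mathcal N(0,I_d+\varepsilon vv')$.

If $|Z_t|\ge C_4\sqrt\varepsilon$, the transition law is that of $\sqrt\varepsilon\xi_tv+u_t$. Its density with respect to $\mathcal N(0,I_d)$ is
$$\sum_j(2\varepsilon)^{j/2}E(\xi_t^j)H_j(v'x/\sqrt2)/j!,$$
and is at least $e^{-\varepsilon}$ by Jensen's inequality. The alternative has the same expansion with Gaussian moments. The $\chi^2$ divergence is therefore at most $C\varepsilon^{2k+4}$.

If $|Z_t|<C_4\sqrt\varepsilon$, the divergence is at most $C\varepsilon^2$. For $t>p$ this event has probability at most $C\varepsilon^{k/2}$ under the alternative. By the chain rule, the total Kullback-Leibler divergence is at most $C(T\varepsilon^{2+k/2}+\varepsilon^2)$, which tends to zero. $\square$
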